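\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[The optimal rate of WPO under log-concavity]{A note on the optimal rate of Wasserstein policy optimization under log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For entropy-regularised Markov decision processes, the gradient flow behind Wasserstein policy optimization is known to converge with exponent $2\alpha\tau(1-\gamma)$.
Here $\tau$ is the temperature, $\gamma$ is the discount factor and $\alpha$ is a log-Sobolev constant of the proximal policies along the flow.
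We determine how far this can be improved when the proximal policies are also log-concave.
The optimal exponent is of order $\alpha\tau\sqrt{1-\gamma}$.
We prove global convergence at this rate with absolute constants, and we construct smooth examples with three-dimensional actions which converge no faster.
More generally, for $\lambda$-strongly log-concave proximal policies the optimal exponent is of order $\tau(\lambda+\alpha\sqrt{1-\gamma})$.
\end{abstract}

\maketitle

\section{Introduction}

Wasserstein policy optimization (WPO)~\cite{pfau} improves a stochastic policy by transporting its actions along the gradient of the $Q$-function.
With entropy regularisation, the action law at each state follows a Langevin dynamics towards a moving Gibbs measure, the proximal policy.
Building on the analysis of mean-field Langevin dynamics~\cite{chizat,nitanda}, \v{S}i\v{s}ka and Zhang~\cite{sz} derived linear convergence from a log-Sobolev inequality for these measures along the flow.
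The best global bound we know of is due to Zhu, Gao and Li~\cite{zgl}, who obtain the exponent $2\alpha\tau(1-\gamma)$ in the supremum norm.
They also remove the factor $1-\gamma$ near the optimum.
For the Fisher--Rao flow the exponent is free of this factor globally~\cite{fr}.

Convexity in the Wasserstein geometry corresponds to log-concavity of the proximal policies.
In a one-state problem it is not needed for the exponent $2\alpha\tau$.
With many states, it is the natural candidate for removing the horizon from the rate.

\vspace{1ex}
\begin{center}
{\em How fast does WPO converge if its proximal policies stay log-concave?}
\end{center}
\vspace{1ex}

We show that log-concavity replaces the effective horizon by its square root, and does no more.
By Theorem~\ref{thm:upper}, for any number of states and any action dimension,
\[
\|V^{\pi_t}-V^*\|\le 7e^{-\alpha\tau\sqrt{1-\gamma}\,t/5}\,\|V^{\pi_0}-V^*\|\,.
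\]
By Theorem~\ref{thm:lower}, for all $\alpha,\tau,\gamma$ and $t_*$ there is an example with
\[
\|V^{\pi_t}-V^*\|\ge \tfrac13e^{-C\alpha\tau\sqrt{1-\gamma}\,t}\,\|V^{\pi_0}-V^*\|\,,\quad t\le t_*\,,
\]
where $C$ is an absolute constant.
The worst-case time to reach relative accuracy $\varepsilon\le 1/6$ is therefore of order $\ln(1/\varepsilon)/(\alpha\tau\sqrt{1-\gamma})$.
Both theorems also cover $\lambda$-strongly log-concave proximal policies, for which the optimal exponent is of order $\tau(\lambda+\alpha\sqrt{1-\gamma})$.
Curvature thus enters the rate in full, whereas a log-Sobolev constant of the same size does not.

Our upper bound tracks a distance to the optimal policy together with the value gap.
This idea comes from policy mirror descent~\cite{lan}, and it was combined with Talagrand's inequality in~\cite{zzgl} to obtain the rate $\gamma^k$ for a proximal scheme.
The square root arises from mixing two different estimates for the distance.
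For linear-quadratic control, where the proximal policies are Gaussian, see~\cite{lq}.
Chains along which improvement spreads slowly are a standard source of lower bounds~\cite{jpr,lwcc}.
Our difficulty is that every state must remain convex and well conditioned at all times.
We achieve this by keeping the actions moving in circles, driven by value functions from earlier in the chain.
The relation between low-temperature log-Sobolev constants and the growth of the potential, which guides the construction, is studied in~\cite{cs}.

Section~\ref{sec:setup} fixes the setting and lists the results we quote.
Section~\ref{sec:flow} proves the upper bound and Section~\ref{sec:lower} the lower bound.
Appendix~\ref{app} shows that the flow is well posed.

\section{Problem formulation and key tools}\label{sec:setup}

\subsection{Entropy-regularised MDPs}

Let $(S,A,P,c,\gamma)$ be a Markov decision process (MDP) with $S$ finite, $A=\R^d$ and $\gamma\in[0,1)$.
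Fix $\tau>0$ and a reference probability measure $\mu(da)=e^{-U(a)}da$.
We call the MDP \emph{regular} if
\begin{itemize}
\item $c(s,\cdot)$ and $P(s'|s,\cdot)$ are $C^2$ and bounded together with their first two derivatives;
\item $U$ is $C^2$ with bounded Hessian, and $\int e^{\epsilon|a|^2}\mu(da)<\infty$ for some $\epsilon>0$.
\end{itemize}
Let $\Pi_\mu$ be the set of stationary policies for which $\ln\frac{d\pi}{d\mu}$ is bounded.
We write $\|\cdot\|$ for the maximum norm on $\R^S$.
Inequalities in $\R^S$, and divergences and distances between policies, are understood state by state.

For a policy $\pi$ with finite $\KL(\pi|\mu)$, let $P_\pi$ and $c_\pi$ be the averages of $P$ and $c$ under $\pi$, and set
\[
V^\pi=(\Id-\gamma P_\pi)^{-1}\big(c_\pi+\tau\KL(\pi|\mu)\big)\,,\qquad
Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')\,.
\]
The proximal policy is $\Phi[\pi](da|s)\propto e^{-Q^\pi(s,a)/\tau}\mu(da)$.
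There is an optimal policy $\pi^*\in\Pi_\mu$, and $V^*=V^{\pi^*}$ satisfies $V^*\le V^\pi$ and $V^*=-\tau\ln\int e^{-Q^{\pi^*}/\tau}d\mu$; see~\cite{fr}.
We write $P_*=P_{\pi^*}$.

\subsection{Functional inequalities}

A probability measure $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if, for all probability measures $m$,
\[
\KL(m|\nu)\le\frac1{2\alpha}\int\Big|\nabla\ln\frac{dm}{d\nu}\Big|^2dm\,.
\]
A function $f$ is $\lambda$-convex if $f-\frac\lambda2|\cdot|^2$ is convex, and $\nu\propto e^{-f}$ is then called $\lambda$-log-concave.
In the following known results all measures have densities and finite second moments, and $\mathsf T_m^{m'}$ is the optimal transport map from $m$ to $m'$.

\begin{enumerate}[(F1)]
\item If $\nu$ satisfies $\mathrm{LSI}(\alpha)$, then $W_2^2(m,\nu)\le\frac2\alpha\KL(m|\nu)$~\cite{ov}.
\item If $(m_t)$ is weakly continuous and $\partial_tm_t=\nabla\cdot(m_t\xi_t)$, with $\int|\xi_t|^2dm_t$ locally integrable in $t$, then $\frac12W_2^2(m_t,m')$ is locally absolutely continuous. Its derivative is $\int\xi_t\cdot(\mathsf T_{m_t}^{m'}-\mathrm{id})\,dm_t$ for a.e.\ $t$~\cite[Sections 8.3, 8.4]{ags}.
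\item If $\nu$ is $\lambda$-log-concave and $m$ has finite entropy and Fisher information relative to $\nu$, then~\cite[Sections 10.1, 10.4]{ags}
\[
\KL(m'|\nu)\ge\KL(m|\nu)+\int\nabla\ln\frac{dm}{d\nu}\cdot(\mathsf T_m^{m'}-\mathrm{id})\,dm+\frac\lambda2W_2^2(m,m')\,.
\]
\item If $\nu$ is log-concave and $\int e^{|a-a^\circ|^2/R^2}\nu(da)\le2$ for some $a^\circ$, then $\nu$ satisfies $\mathrm{LSI}(c_0/R^2)$, with $c_0>0$ an absolute constant~\cite{bobkov}.
\item If $\nu$ satisfies $\mathrm{LSI}(\alpha)$ and $\nu'\propto e^{f}\nu$, then $\nu'$ satisfies $\mathrm{LSI}(\alpha e^{\inf f-\sup f})$~\cite{hs}.
\end{enumerate}

\section{Wasserstein gradient flow}\label{sec:flow}

Starting from $\pi_0\in\Pi_\mu$, the flow of~\cite{sz} is
\begin{equation}\label{eq:flow}
\partial_t\pi_t=\nabla_a\cdot(\pi_t\xi_t)\,,\qquad
\xi_t=\nabla_aQ^{\pi_t}+\tau\nabla_a\ln\frac{d\pi_t}{d\mu}=\tau\nabla_a\ln\frac{d\pi_t}{d\Phi[\pi_t]}\,.
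\end{equation}
By a solution we mean that $t\mapsto V^{\pi_t}$ is continuous and that $\pi_t(\cdot|s)$ is the law of $X^s_t$, where
\begin{equation}\label{eq:sde}
dX_t^s=-\big(\nabla_aQ^{\pi_t}(s,X_t^s)+\tau\nabla U(X_t^s)\big)dt+\sqrt{2\tau}\,d\mathsf B^s_t
\end{equation}
and $\mathsf B^s$ is a Brownian motion. Put
\[
D_t=V^{\pi_t}-V^*\,,\qquad G_t=\int|\xi_t|^2d\pi_t\,,\qquad L_t=\tfrac12W_2^2(\pi_t,\pi^*)\,.
\]
These are non-negative vectors in $\R^S$.

\begin{proposition}[Energy dissipation]\label{prop:wp}
In a regular MDP the flow has a unique solution.
Moreover, $G_t$ is locally integrable, $D_t$ is locally absolutely continuous, and for a.e.\ $t$
\begin{equation}\label{eq:diss}
\dot D_t=-(\Id-\gamma P_{\pi_t})^{-1}G_t\le-G_t\,.
\end{equation}
\end{proposition}

The identity appears in~\cite{sz} for sufficiently regular solutions, and well-posedness for Gaussian $\mu$ is proved in~\cite{zgl}.
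Appendix~\ref{app} contains a proof in our setting.

\begin{assumption}\label{ass}
There are $\alpha>0$ and $\lambda\in[0,\alpha]$ such that, for all $t\ge0$ and $s\in S$, the measure $\Phi[\pi_t](\cdot|s)$ is $\lambda$-log-concave and satisfies $\mathrm{LSI}(\alpha)$.
\end{assumption}

The case of main interest is $\lambda=0$.
Log-concavity can be checked without solving the flow.
By~\eqref{eq:diss} it suffices that $c+\tau U+\gamma Pv$ is convex in $a$ whenever $V^*\le v\le V^{\pi_0}$.
The examples of Section~\ref{sec:lower} have this stronger property.

\subsection{Convergence analysis}

We estimate the motion of $\pi_t$ relative to $\pi^*$ in two ways.
The first uses only log-concavity and the second only the log-Sobolev inequality.

\begin{proposition}[Two transport estimates]\label{prop:two}
Let the MDP be regular and let Assumption~\ref{ass} hold. Put $k=\alpha\tau$.
Then $\|L_0\|\le4\|D_0\|/k$, and for a.e.\ $t$
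\begin{align}
\dot L_t+(\Id-\gamma P_*)D_t&\le-\lambda\tau L_t\,,\label{eq:first}\\
\dot L_t+(\Id-\gamma P_*)D_t&\le-\tfrac k4L_t+\tfrac3kG_t\,.\label{eq:second}
\end{align}
\end{proposition}

\begin{proof}
Let $e_t=\tau\KL(\pi_t|\Phi[\pi_t])$, $e_t^*=\tau\KL(\pi^*|\Phi[\pi_t])$ and $\hat V_t=-\tau\ln\int e^{-Q^{\pi_t}/\tau}d\mu$.
Expanding the logarithms gives
\[
e_t=V^{\pi_t}-\hat V_t\,,\qquad e^*_t=V^*+\gamma P_*D_t-\hat V_t\,.
\]
Hence $e_t-e_t^*=(\Id-\gamma P_*)D_t$.
Since $Q^{\pi_t}\ge Q^{\pi^*}$ we have $\hat V_t\ge V^*$, so $e_t$ and $e_t^*$ are at most $\|D_t\|$.
By (F1) and the triangle inequality through $\Phi[\pi_t]$,
\begin{equation}\label{eq:tal}
L_t\le\tfrac2k(e_t+e_t^*)\,.
\end{equation}
This gives the bound on $L_0$.

By (F2), and (F3) with $\nu=\Phi[\pi_t]$, we have $\dot L_t\le e_t^*-e_t-\lambda\tau L_t$, which is~\eqref{eq:first}.
Next, (F2) and the Cauchy--Schwarz inequality give $\dot L_t\le\sqrt{2L_tG_t}\le\frac k4L_t+\frac2kG_t$.
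By~\eqref{eq:tal} and the log-Sobolev inequality,
\[
e_t-e_t^*\le2e_t-\tfrac k2L_t\le\tfrac1kG_t-\tfrac k2L_t\,.
\]
Adding these two bounds yields~\eqref{eq:second}.
\end{proof}

For $\lambda=0$, the first estimate has no error term but does not contract $L_t$.
The second contracts $L_t$ at the price of the dissipation $G_t$.
We give the second a weight of order $\sqrt{1-\gamma}$ for large $t$.

\begin{theorem}\label{thm:upper}
Let the MDP be regular and let Assumption~\ref{ass} hold. Then for all $t\ge0$
\[
\|D_t\|\le\min\Big\{7e^{-\alpha\tau\sqrt{1-\gamma}\,t/5},\ \frac5{1-\gamma}e^{-\lambda\tau t}\Big\}\|D_0\|\,.
\]
In particular, the flow converges with exponent at least $\tau(\lambda+\alpha\sqrt{1-\gamma})/6$.
\end{theorem}

\begin{proof}
Let $r=k\sqrt{1-\gamma}/5$ and $\phi(t)=\sinh rt+\frac{4r}k\cosh rt$.
Then $\phi''=r^2\phi$ and
\[
\phi-\tfrac4k\phi'=\big(1-\tfrac{16r^2}{k^2}\big)\sinh rt\ge0\,.
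\]
Multiply~\eqref{eq:first} by $\phi-\frac4k\phi'$ and~\eqref{eq:second} by $\frac4k\phi'$, add, and use~\eqref{eq:diss}. This gives
\[
\frac d{dt}(\phi L_t)+\phi\,(\Id-\gamma P_*)D_t\le-\frac{12}{k^2}\phi'\dot D_t\,.
\]
Put $J=\int_0^t\phi(t')D_{t'}\,dt'$.
We integrate, by parts on the right, and discard the boundary terms at time $t$, which have a favourable sign:
\[
(\Id-\gamma P_*)J\le\frac{4r}kL_0+\frac{12}{k^2}\big(rD_0+r^2J\big)\le\frac{28r}{k^2}\|D_0\|+\frac{12r^2}{k^2}J\,.
\]
At a state where $J$ is largest, the left side is at least $(1-\gamma)\|J\|=25r^2\|J\|/k^2$.
Hence $13r\|J\|\le28\|D_0\|$.
As $D_t$ is non-increasing, $rJ\ge(\cosh rt-1)D_t$.
Therefore $\cosh(rt)\|D_t\|\le\frac{41}{13}\|D_0\|$, which implies the first bound.

For the second, multiply~\eqref{eq:first} by $e^{\lambda\tau t}$ and argue in the same way with $J=\int_0^te^{\lambda\tau t'}D_{t'}\,dt'$.
We get $(1-\gamma)\|J\|\le4\|D_0\|/k$ and $\lambda\tau J\ge(e^{\lambda\tau t}-1)D_t$.
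Since $\lambda\tau\le k$, the bound follows.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

We begin with an informal description.
Take a chain of states with value gap about $T$, in which each action must travel a unit distance to become optimal.
Each state delays the spread of improvement by about $1/T$, and discounting lets $(1-\gamma)^{-1}$ states contribute.
A state awaiting its turn cannot rest at the minimiser of its $Q$-function.
Quadratic growth would then make the optimal action look worse by order one, and the gap would be used up within $T$ states.
We therefore keep the waiting actions moving in circles.
This dissipates value at unit rate, so it can go on for time $T$.
The two time scales agree when $T=(1-\gamma)^{-1/2}$.

We carry this out in a deterministic model with constrained actions, and then approximate that model by a regular MDP.

\subsection{A deterministic chain}\label{sec:chain}

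Let $T\ge T_0$, where $T_0$ is a sufficiently large absolute constant, and let $1-T^{-2}\le\gamma<1$. Set
\[
\Delta=\frac{36}T\,,\qquad\beta=1+\frac{32\Delta}T\,,\qquad w=\frac\gamma\beta\,,\qquad Z=\frac T8+\frac12\,,
\]
and define the convex body
\[
K=\{(x,y)\in[0,1]\times\R^2:\ |y|\le h(x)\}\,,\qquad h(x)=x-x^2/2\,.
\]
It has a vertex at the origin and a flat face at $x=1$. On $K$ we have $|y|\le\min(x,\frac12)$.

The states are \emph{relays} $0,\dots,N$, \emph{clocks} $0',\dots,N'$, and an absorbing state $\dagger$, which also serves as relay $-1$.
At $\dagger$ the action set is $K_\dagger=K$ and the cost is $\frac12|a|^2$.
At $s\in\{i,i'\}$ the action set is $K_s=w^{i/2}K$, and we write actions as $a=w^{i/2}(x,y)$.
\begin{itemize}
\item Clock $i'$ has cost $w^i\big[\frac12(x^2+|y|^2)+\frac T8x\big]$.
It moves to relay $i$ with probability $\frac{1-x}{2\gamma}$.
\item Relay $i$ has cost $w^i\big[\frac1{2T}(x^2+|y|^2)+Tx+\bar g_i\cdot y\big]$.
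It moves to relay $i-1$ with probability $1-x$, and to clock $j'$, for $j<i$, with probability $\frac{w^{i-j}}{\gamma Z}(\ell_{ij}x+\nu_{ij}\cdot y)$.
\end{itemize}
All remaining probability goes to $\dagger$.
The coefficients $\ell_{ij}\in\R$ and $\bar g_i,\nu_{ij}\in\R^2$ will be chosen so that
\begin{equation}\label{eq:coef}
|\bar g_i|=\tfrac14\,,\qquad|\nu_{ij}|\le\ell_{ij}\le2\Delta\,.
\end{equation}
The costs and the probabilities above are then non-negative on $K_s$.
The total probability of moving from a relay to a clock is at most
\[
\frac{4\Delta x}{\gamma Z}\sum_{l\ge1}w^l=\frac{4\Delta x}{Z(\beta-\gamma)}\le x\,,
\]
so the transitions are well defined.

Denote the costs by $c_s$ and the transitions, which are affine in $a$, by $P_s$. Let
\[
q_s(a;v)=c_s(a)+\gamma\sum_{s'}P_s(s'|a)v(s')\,.
\]
This function is $\lambda_s$-convex in $a$, where $\lambda_s=1/T$ at relays and $\lambda_s=1$ elsewhere.
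The deterministic counterpart of~\eqref{eq:sde} is
\begin{equation}\label{eq:det}
\dot a_s\in-\nabla q_s(a_s;v_t)-\mathsf N_{K_s}(a_s)\,,\qquad v_t(s)=q_s(a_s(t);v_t)\,,
\end{equation}
where $\mathsf N$ denotes the normal cone.
The second equation makes $v_t$ a Lipschitz function of the actions, so~\eqref{eq:det} has a unique Lipschitz solution~\cite[Chapter III]{brezis}.
For a.e.\ $t$ the normal term is orthogonal to $\dot a_s$, which gives
\[
\dot v_t(s)-\gamma\sum_{s'}P_s(s'|a_s)\dot v_t(s')=-|\dot a_s|^2\,.
\]
Hence $v_t$ is non-increasing. It is also non-negative.

Let $\omega(t)=\frac14(\cos t,\sin t)$ and $\bar y(t)=\frac14(-\sin t,\cos t)$, so that $\dot{\bar y}=-\omega$ and $\omega\cdot\bar y=0$.
We start the relays at $(x,y)=(1,\bar y(0))$, the clocks at $(1,0)$, and $\dagger$ at $0$. Thus $v_t(\dagger)=0$.
Define the following functions of time:
\begin{gather*}
u_i=w^{-i}v_t(i)\,,\qquad z_i=Z^{-1}w^{-i}v_t(i')\,,\\
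O_i=T+\sum_{j<i}\ell_{ij}z_j\,,\qquad g_i=\bar g_i+\sum_{j<i}\nu_{ij}z_j\,,\qquad b_i=O_i-\beta u_{i-1}\,.
\end{gather*}
In the variables $(x,y)$, relay $i$ and clock $i'$ perform projected gradient descent on $K$ for
\begin{align}
w^{-i}q_i&=\tfrac1{2T}(x^2+|y|^2)+xO_i+(1-x)\beta u_{i-1}+g_i\cdot y\,,\label{eq:relay}\\
w^{-i}q_{i'}&=\tfrac12(x^2+|y|^2)+\tfrac T8x+\tfrac12(1-x)u_i\,.\label{eq:clock}
\end{align}
Note that $b_i$ is the coefficient of $x$ in~\eqref{eq:relay}.
We write $(x_i,y_i)$ for the trajectory of relay $i$.

In the order $0,0',1,1',\dots$, each state is influenced only by earlier ones.
We may therefore choose the coefficients of relay $i$ knowing the whole functions $z_j$, $j<i$.
The next lemma provides this choice.

\begin{lemma}[Approximation by clocks]\label{lem:clock}
Let $z_1,\dots,z_p:[0,\infty)\to[0,1]$, $p\ge0$, be measurable.
Suppose that each equals $1$ to the left, and $0$ to the right, of some subinterval of length $\Delta$.
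Put $\theta_l=\int_0^\infty z_l$, $\theta_0=0$ and $\theta_{p+1}=\theta_p$, and assume $0<\theta_l-\theta_{l-1}\le2\Delta$ for $1\le l\le p$.

Let $f$ be a $1$-Lipschitz, possibly vector-valued, function which is constant on $[\theta_p,\infty)$.
Let $f_l$ be its average over $[\theta_{l-1},\theta_l]$, with $f_{p+1}=f(\theta_p)$, and set
\[
\mathcal Af=f_{p+1}+\sum_{l=1}^p(f_l-f_{l+1})z_l\,.
\]
Then $|f_l-f_{l+1}|\le\ell_l:=\frac12(\theta_{l+1}-\theta_{l-1})\le2\Delta$, and $f_l-f_{l+1}=\ell_l$ when $f(t)=(\theta_p-t)_+$.
Moreover, for all $t$,
\[
|\mathcal Af(t)-f(t)|\le5\Delta\,,\qquad\Big|\int_0^t(\mathcal Af-f)\Big|\le6\Delta^2\,.
\]
\end{lemma}

\begin{proof}
The claims about the coefficients hold because $\ell_l$ is the distance between the midpoints of two adjacent intervals.
Let $\bar f$ be the step function obtained from $\mathcal Af$ by replacing each $z_l$ with $1_{[0,\theta_l)}$.
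It equals $f_l$ on $[\theta_{l-1},\theta_l)$, so $|\bar f-f|\le\Delta$ and $|\int_0^t(\bar f-f)|\le2\Delta^2$.

The function $z_l-1_{[0,\theta_l)}$ is bounded by $1$, has integral zero, and is supported in an interval of length $\Delta$ containing $\theta_l$.
Its primitive is thus bounded by $\Delta$ and supported in the same interval.
At time $t$ only indices with $|\theta_l-t|\le\Delta$ contribute to $\mathcal Af-\bar f$ or to its primitive, and their weights $\ell_l$ sum to at most $4\Delta$.
\end{proof}

\begin{proposition}[Slow propagation]\label{prop:chain}
Let $t_*>0$ and $N=\lceil8Tt_*\rceil$. There are coefficients satisfying~\eqref{eq:coef} such that
\begin{enumerate}[(i)]
\item $|g_i(t)|\ge\frac15$ for all $i$ and all $t\ge0$;
\item $\|v_0\|\le T+1$, and $v_t=0$ for all sufficiently large $t$;
\item $\|v_t\|\ge(\frac T2-1)e^{-10^4t/T}$ for $t\le t_*$.
\end{enumerate}
\end{proposition}

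\begin{proof}
We first record how quickly an action reaches the vertex.
Suppose that, from some time on, the linear part of~\eqref{eq:relay} or~\eqref{eq:clock} is $bx+g\cdot y$ with $|g|\le1$ and $b\ge b_*\ge5$.
Since $0\in K$, we have $\frac12\frac d{dt}|(x,y)|^2\le-(b_*-1)x$.
On $K$ we have $|(x,y)|\le\min(\sqrt2x,\sqrt5/2)$. Consequently
\begin{equation}\label{eq:collapse}
\text{the action reaches the vertex within time $2/b_*$ and stays there.}
\end{equation}

Let $B_i=(b_i+1/T)_+$ and $I_i(t)=\int_0^tB_i$.
Let $\sigma_i$ be the first time at which $I_i=\frac12$.
Let $t_i$ be the least time from which relays $0,\dots,i$ all stay at the vertex, so that $u_i=0$ on $[t_i,\infty)$.
Put $\sigma_{-1}=t_{-1}=0$.
We choose the coefficients by induction on $i$, proving along the way that
\begin{enumerate}[(a)]
\item $\frac1{8T}\le\sigma_i-\sigma_{i-1}\le\Delta$;
\item $1-x_i\le I_i$ and $|g_i\cdot y_i|\le4\Delta$ on $[0,\sigma_i]$;
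\item $t_i\le\sigma_i+20/T$;
\item $z_i=1$ on $[0,\sigma_i]$ and $z_i=0$ on $[\sigma_i+\Delta,\infty)$.
\end{enumerate}
Assume these statements for the indices $0,\dots,i-1$.

\emph{Step 1: the coefficients.}
Let $m_j=\int_0^\infty z_j$ and $m_{-1}=0$.
By (d), monotonicity of $z_j$ and (a), we have $m_j\in[\sigma_j,\sigma_j+\Delta]$ and $m_j\le m_{j-1}+2\Delta$.
Keep those clocks $j<i$ for which $m_j>\max_{l<j}m_l$, and give the others zero coefficients.
The clocks we keep satisfy the hypotheses of Lemma~\ref{lem:clock}, with last node
\[
\Theta_i=\max_{-1\le j<i}m_j\in[\sigma_{i-1},\sigma_{i-1}+\Delta]\,.
\]
For $i\ge1$ we also have $\Theta_i\le\Theta_{i-1}+2\Delta$.
Take the coefficients from the lemma for
\[
O_i=T+\mathcal A\big[(\Theta_i-\cdot)_+\big]\,,\qquad g_i=\mathcal A\big[\omega(\cdot\wedge\Theta_i)\big]\,.
\]
They satisfy~\eqref{eq:coef}, and for all $t$
\begin{equation}\label{eq:Og}
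O_i\ge T\,,\qquad|O_i-T-(\Theta_i-t)_+|\le5\Delta\,,\qquad|g_i-\omega(t\wedge\Theta_i)|\le5\Delta\,.
\end{equation}
In particular $\frac15\le|g_i|\le1$, and
\begin{equation}\label{eq:Olate}
T\le O_i(t)\le T+6\Delta\quad\text{for }t\ge\sigma_{i-1}\,.
\end{equation}
After time $t_{i-1}$ we have $b_i=O_i\ge T$. By~\eqref{eq:collapse} and the induction hypothesis,
\begin{equation}\label{eq:times}
t_i\le t_{i-1}+\frac2T\,,\qquad\sigma_i\le t_{i-1}+\frac1{2T}\le\sigma_{i-1}+\Delta\,.
\end{equation}

\emph{Step 2: proof of (b).}
Consider times up to $\sigma_i$ and up to the first contact with the lateral boundary $\{|y|=h(x)\}$.
There $\dot y_i=-g_i-y_i/T$.
Also $-\dot x_i\le B_i$ a.e., since $-\dot x_i=b_i+x_i/T$ where $x_i<1$, and $\dot x_i=0$ a.e.\ where $x_i=1$.
Thus $1-x_i\le I_i\le\frac12$.

Let $E(t)=\int_0^t(g_i-\omega)$.
Since $\sigma_i\le\Theta_i+\Delta$, Lemma~\ref{lem:clock} gives $|g_i-\omega|\le6\Delta$ and $|E|\le7\Delta^2$ at these times.
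The function $\eta=y_i-\bar y+E$ solves $\dot\eta=-(\eta+\bar y-E)/T$ with $\eta(0)=0$.
Direct integration shows that $|\int_0^te^{-(t-t')/T}\bar y(t')\,dt'|\le\frac12$.
Therefore $|\eta|\le\frac1{2T}+7\Delta^2$, and
\[
|y_i-\bar y|\le\frac1{2T}+14\Delta^2\le\Delta\,.
\]
It follows that $|y_i|<\frac38\le h(x_i)$, so no contact occurs on $[0,\sigma_i]$.
Finally $\omega\cdot\bar y=0$ gives $|g_i\cdot y_i|\le\frac12|g_i-\omega|+\frac14|y_i-\bar y|\le4\Delta$.

\emph{Step 3: proof of (a).}
The upper bound is in~\eqref{eq:times}. Let $i\ge1$.
Evaluating~\eqref{eq:relay} along relay $i-1$ shows that
\[
u_{i-1}\ge O_{i-1}-(1-x_{i-1})B_{i-1}-|g_{i-1}\cdot y_{i-1}|\,.
\]
By~\eqref{eq:Og} we have $O_i\le O_{i-1}+12\Delta$ and $(\beta-1)O_{i-1}\ge32\Delta$. Hence
\begin{equation}\label{eq:rec}
b_i+1/T\le\beta(1-x_{i-1})B_{i-1}+\beta|g_{i-1}\cdot y_{i-1}|-19\Delta\,.
\end{equation}
As $\beta\le2$, this implies that at all times
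\begin{equation}\label{eq:crude}
B_i\le\beta B_{i-1}+1\,.
\end{equation}
On $[0,\sigma_{i-1}]$, \eqref{eq:rec} and (b) give the stronger bound $B_i\le2I_{i-1}B_{i-1}$.
Integrating, $I_i(\sigma_{i-1})\le I_{i-1}(\sigma_{i-1})^2=\frac14$.
The bound $I_i(\sigma_{i-1})\le\frac14$ is trivial for $i=0$.
By~\eqref{eq:Olate}, $B_i\le2T$ after $\sigma_{i-1}$, so $I_i$ needs at least $\frac1{8T}$ more time to reach $\frac12$.

\emph{Step 4: proof of (c).}
Suppose first that $B_i\le T/8$ throughout $[\sigma_{i-1},\sigma_i]$.
Then $\sigma_i-\sigma_{i-1}\ge2/T\ge t_i-t_{i-1}$, and (c) is inherited from $i-1$.

Otherwise $B_i(t')>T/8$ for some $t'\in[\sigma_{i-1},\sigma_i]$.
Consider any $j\le i$ with $t_j>t'$. If $j<i$, then (c) and (a) give
\[
\sigma_j+\frac{20}T>\sigma_{i-1}\ge\sigma_j+\frac{i-1-j}{8T}\,,
\]
so in every case $i-j\le160$.
Iterating~\eqref{eq:crude} gives $T/8<\beta^{160}(B_j(t')+160)$.
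For $T_0$ large this implies $b_j(t')\ge T/9$.
Since $u_{j-1}$ is non-increasing and $t'\ge\sigma_{j-1}$, \eqref{eq:Olate} shows that $b_j\ge T/9-6\Delta\ge T/10$ on $[t',\infty)$.
By~\eqref{eq:collapse}, relay $j$ stays at the vertex from time $t'+20/T$ on.
The relays with $t_j\le t'$ are there already, so (c) follows.

\emph{Step 5: proof of (d).}
By~\eqref{eq:relay} and (b),
\begin{equation}\label{eq:high}
u_i\ge x_iO_i+g_i\cdot y_i\ge T/2-1\quad\text{on }[0,\sigma_i]\,.
\end{equation}
During this time the gradient of~\eqref{eq:clock} at $(1,0)$ has negative $x$-component and zero $y$-component.
So the clock stays at $(1,0)$, and $z_i=1$.
After $t_i$ we have $u_i=0$, and~\eqref{eq:collapse} applies with $b_*=T/8$.
Hence $z_i=0$ from time $t_i+16/T\le\sigma_i+\Delta$ on. This completes the induction.

\emph{Step 6: conclusion.}
Claim (i) was shown in Step 1.
By (c) and (d), $v_t=0$ for $t\ge\sigma_N+\Delta$.
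Since $\Theta_i\le2i\Delta$, we have $u_i(0)\le T+1+2i\Delta\le(T+1)\beta^i$.
Together with $Z\le T$ this proves (ii).
For $t\le t_*$ take $i=\lfloor8Tt\rfloor\le N$.
Then $t\le\sigma_i$ by (a), and~\eqref{eq:high} gives $v_t(i)\ge(T/2-1)w^{8Tt}$.
Finally $\ln(1/w)=\ln\beta+\ln(1/\gamma)\le1154/T^2$, which proves (iii).
\end{proof}

\subsection{From the chain to a regular MDP}

Property (i) will give the log-Sobolev inequality.
Although the functions~\eqref{eq:relay} are almost linear, the curved boundary of $K$ makes them grow quadratically away from their minimisers.

\begin{lemma}[Quadratic growth]\label{lem:qg}
Let $\Lambda(x,y)=bx+g\cdot y$ with $b\in\R$ and $|g|\ge\frac18$, and let $n\ge1$.
Then $f=\Lambda+\frac n2\operatorname{dist}(\cdot,K)^2$ has a minimiser $a^\circ\in\R^3$, and $f(a)-f(a^\circ)\ge|a-a^\circ|^2/96$ for all $a\in\R^3$.
\end{lemma}

\begin{proof}
Let $\hat g=g/|g|$ and write
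\[
\Lambda(x,y)=\big(bx-|g|h(x)\big)+|g|\big(h(x)+\hat g\cdot y\big)\,.
\]
The first bracket is $|g|$-convex. Let $x_0$ minimise it on $[0,1]$, and put $p_0=(x_0,-h(x_0)\hat g)$.
For $p=(x,y)\in K$ we have $|y+h(x)\hat g|^2\le2h(x)(h(x)+\hat g\cdot y)\le h(x)+\hat g\cdot y$.
Since $h$ is $1$-Lipschitz,
\[
\Lambda(p)-\Lambda(p_0)\ge|g|\Big(\tfrac12(x-x_0)^2+|y+h(x)\hat g|^2\Big)\ge\tfrac{|g|}6|p-p_0|^2\ge\tfrac1{48}|p-p_0|^2\,.
\]
Put $a'=a+\nabla\Lambda/n$. Completing the square shows that, up to an additive constant, $f(a)$ equals
\[
\min_{p\in K}\Big(\Lambda(p)-\Lambda(p_0)+\tfrac n2|a'-p|^2\Big)\,.
\]
This vanishes when $a'=p_0$ and is always at least $|a'-p_0|^2/96$.
\end{proof}

\begin{proposition}[Regular approximation]\label{prop:approx}
There is an absolute constant $k_0\in(0,1]$ with the following property.
Take a chain from Proposition~\ref{prop:chain} and $\varepsilon>0$.
Then there are $\tau>0$, a regular MDP with the same $S$ and $\gamma$, and $\pi_0\in\Pi_\mu$ such that
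\begin{equation}\label{eq:close}
\|V^*\|+\sup_{t\ge0}\|V^{\pi_t}-v_t\|\le\varepsilon\,,
\end{equation}
and Assumption~\ref{ass} holds with $\alpha=k_0/\tau$ and $\lambda=\alpha/T$.
The action space is $\R^3$, $\mu$ is Gaussian, and $c$ and $P$ are smooth.
\end{proposition}

\begin{proof}
We replace the constraints by penalties of strength $n$. We first take $n$ large and then $\tau$ small.
Let $d_s=\operatorname{dist}(\cdot,K_s)$ and $\mathcal B=\{v\in\R^S:\|v\|\le T+2\}$.
The affine functions
\[
P_s^n=(1-n^{-1/2})P_s+n^{-1/2}/|S|
\]
form a probability vector on $\{d_s\le\delta\}$, where $\delta=\delta_0n^{-1/2}$ and $\delta_0\in(0,\frac12)$ depends only on the chain.
This set lies in $\{|a|<2\}$.
Define $q_s^n$ like $q_s$, with $P_s^n$ in place of $P_s$, and put
\[
f_s(a;v)=q_s^n(a;v)+\tfrac n2d_s(a)^2\,,\qquad a\in\R^3\,.
\]

\emph{Step 1: extension to $\R^3$.}
We construct a smooth kernel $P$, functions $\chi_s$ with Lipschitz gradients, and $M\ge2$ with the following properties.
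Outside a compact set, $P$ is constant and $\chi_s=M(|a|^2-9)$.
Moreover, the function $F_s(a;v)=\chi_s(a)+\gamma\sum_{s'}P(s'|s,a)v(s')$ satisfies, for $v\in\mathcal B$,
\begin{equation}\label{eq:ext}
F_s=f_s\text{ on }\{d_s\le\delta/4\}\,,\qquad F_s\ge f_s\text{ on }\R^3\,,\qquad F_s(\cdot\,;v)\text{ is $\lambda_s$-convex.}
\end{equation}
Take a smooth cutoff $\zeta_s:\R^3\to[0,1]$ which is $1$ on $\{d_s\le\delta/2\}$ and $0$ on $\{d_s\ge\delta\}$.
Set $P(s'|s,\cdot)=\zeta_sP_s^n(s'|\cdot)+(1-\zeta_s)1_{s'=\dagger}$.
Let $\vartheta$ be smooth and convex, zero on $(-\infty,\delta^2/8]$ and of slope one on $[\delta^2/4,\infty)$. The function
\[
\psi_s=\vartheta\big(d_s^2+\delta^2|a|^2/64\big)
\]
is convex, has a Lipschitz gradient, and vanishes on $\{d_s\le\delta/4\}$.
On $\{d_s\ge\delta/2\}$ its Hessian is a.e.\ at least $\delta^2/32$, and $\psi_s$ dominates a positive multiple of $1+|a|^2$.
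The cutoff alters $f_s$ only on this last set, by a function with bounded Hessian and at most linear growth.
So~\eqref{eq:ext} holds with $\chi_s^0=c_s+\frac n2d_s^2+M_1\psi_s$ in place of $\chi_s$, once $M_1$ is large.

Now let $\vartheta_1$ be smooth and convex with $\vartheta_1(x)=x_+$ for $|x|\ge1$, and set
\[
\chi_s=\chi_s^0+\vartheta_1\big(M(|a|^2-9)-\chi_s^0\big)\,.
\]
For large $M$ this equals $\chi_s^0$ on $\{|a|\le2\}$ and $M(|a|^2-9)$ near infinity.
It is at least $\chi_s^0$, and its Hessian is a.e.\ at least a convex combination of $\nabla^2\chi_s^0$ and $2M$.
As $P$ is constant for $|a|\ge2$, \eqref{eq:ext} is preserved.

\emph{Step 2: large penalties.}
In this step constants depend only on the chain.
With the initial actions of~\eqref{eq:det}, solve
\[
\dot a_s^n=-\nabla F_s(a_s^n;v_t^n)\,,\qquad v_t^n(s)=F_s(a_s^n(t);v_t^n)\,.
\]
As long as $d_s(a_s^n)\le\delta/4$ for all $s$, the penalties $\frac n2d_s^2$ are bounded, and hence so are $v^n_t$ and $\nabla q_s^n$.
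Then $\frac12\frac d{dt}d_s^2\le Cd_s-nd_s^2$, so $d_s(a_s^n)\le C/n$.
For large $n$ we have $C/n<\delta/4$, so this bound holds for all time.

Let $\mathsf G(a)$ be the Lipschitz field formed by the gradients $\nabla q_s$ in~\eqref{eq:det}, and let $\hat a^n$ be the projection of $a^n$ onto $\prod_sK_s$. Then
\[
\dot a^n=-\mathsf G(\hat a^n)-n(a^n-\hat a^n)+O(n^{-1/2})\,,
\]
and $n(a^n-\hat a^n)$ is a bounded element of the normal cone at $\hat a^n$.
The normal term in~\eqref{eq:det} is bounded too.
Monotonicity of the normal cone gives $\frac d{dt}|a^n-a|^2\le C|a^n-a|^2+C/n$.
By Gronwall's inequality, $a^n\to a$ and $v^n\to v$ locally uniformly in time.

We need two more consequences of the penalty.
For $v\in\mathcal B$, the minimiser $a^\circ$ of $f_s(\cdot\,;v)$ and its projection $\hat a^\circ$ onto $K_s$ satisfy $n(a^\circ-\hat a^\circ)=-\nabla q_s^n(a^\circ;v)$.
Pairing this with $a^\circ-\hat a^\circ$ and using convexity of $q_s^n$ gives the first bound below.
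The second follows from~\eqref{eq:ext} with $v=0$ and from $c_s\ge-Cd_s$:
\begin{equation}\label{eq:min}
d_s(a^\circ)\le C/n\,,\qquad\min\chi_s\ge-C/n\,.
\end{equation}

\emph{Step 3: small noise.}
Fix $n$. Constants may now depend on $n$, and $o(1)$ refers to $\tau\to0$.
Convolve $\chi_s$ and $P$ with a smooth even probability density supported in $\{|a|\le\tau\}$, and call the results $\chi_s^\tau$ and $P^\tau$.
Our MDP has kernel $P^\tau$ and
\[
c(s,a)=\chi_s^\tau(a)-M|a|^2\,,\qquad\mu\propto e^{-M|a|^2/\tau}\,,\qquad
\pi_0(\cdot|s)\propto e^{-\max\{|a-a_s(0)|^2,\,M(|a|^2-9)\}/\tau}\,.
\]
It is regular and $\pi_0\in\Pi_\mu$.
Up to an additive constant which is $o(1)$, the function $Q^\pi(s,\cdot)+\tau U$ is the mollification $F_s^\tau$ of $F_s(\cdot\,;V^\pi)$.
For $V^\pi\in\mathcal B$ it is $\lambda_s$-convex, its Hessian is bounded uniformly in $\tau$, and
\begin{equation}\label{eq:moll}
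|F_s^\tau-F_s|\le C\tau^2\,,\qquad|\nabla F_s^\tau-\nabla F_s|\le C\tau\,.
\end{equation}

Write $H_t=\int\pi_t\ln\pi_t\,da$ and $R_t=\sum_s\mathbb E|X_t^s-a_s^n(t)|^2$.
By Laplace's method $R_0=o(1)$ and $\tau H_0=o(1)$, so $V^{\pi_0}=v_0^n+o(1)$.
Every policy has regularised one-step cost at least $-\tau\ln\int e^{-c/\tau}d\mu=\min\chi_s+o(1)$. Hence
\begin{equation}\label{eq:Vstar}
V^*\ge(1-\gamma)^{-1}\min_{s,a}\chi_s(a)-o(1)\,.
\end{equation}
Recall that $V^*\le V^{\pi_t}\le V^{\pi_0}$.
By~\eqref{eq:min} and Proposition~\ref{prop:chain}(ii), we conclude that $V^{\pi_t}\in\mathcal B$ for all $t$, provided $n$ is large and $\tau$ is small.

Fix $\bar t$ with $v_{\bar t}=0$.
The drift in~\eqref{eq:sde} has linear growth uniformly in $\tau$, so the second moments of $\pi_t$ are bounded on $[0,\bar t]$.
This gives $H_t\ge-C$ there.
On the other hand $H_t\le H_0+Ct$ by~\eqref{eq:entropy} in Appendix~\ref{app}.
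Thus $\tau H_t=o(1)$, and the Bellman equation reads
\[
V^{\pi_t}(s)=\mathbb E\,F_s(X_t^s;V^{\pi_t})+o(1)\,,\quad\text{uniformly on }[0,\bar t]\,.
\]
Subtracting the equation for $v_t^n$ gives $(1-\gamma)\|V^{\pi_t}-v_t^n\|\le C\sqrt{R_t}+o(1)$.
By It\^o's formula and~\eqref{eq:moll},
\[
\dot R_t\le CR_t+C\|V^{\pi_t}-v_t^n\|^2+o(1)\le C'R_t+o(1)\,.
\]
So $V^{\pi_t}\to v_t^n$ uniformly on $[0,\bar t]$.
For $t\ge\bar t$ we have $v_t=0$ and $V^*\le V^{\pi_t}\le V^{\pi_{\bar t}}$.
Together with Step 2 and~\eqref{eq:Vstar}, this proves~\eqref{eq:close} for $n$ large and then $\tau$ small.

\emph{Step 4: verification of Assumption~\ref{ass}.}
We may assume that $\varepsilon$ is as small as we wish in terms of the chain.
Fix $t\ge0$ and $s$. Let $v=V^{\pi_t}$, and let $a^\circ$ minimise $f_s=f_s(\cdot\,;v)$.
By~\eqref{eq:ext} and~\eqref{eq:min}, $F_s(a^\circ)=f_s(a^\circ)$. We claim that
\begin{equation}\label{eq:qg}
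F_s(a)-F_s(a^\circ)\ge f_s(a)-f_s(a^\circ)\ge|a-a^\circ|^2/96\,.
\end{equation}
This is clear when $\lambda_s=1$.
At relay $i$, replace $q_s^n$ by its tangent plane at $a^\circ$.
This lowers $f_s$ and keeps $a^\circ$ as a minimiser with the same value.
Now pass to the variables $(x,y)$ and divide by $w^i$. Neither $n$ nor the constant in~\eqref{eq:qg} changes.
By~\eqref{eq:relay} and~\eqref{eq:close}, the $y$-gradient of the tangent plane differs from $g_i(t)$ by at most $1/T+C(\varepsilon+n^{-1/2})$, where $C$ depends only on the chain.
By Proposition~\ref{prop:chain}(i) its norm is at least $\frac18$, and Lemma~\ref{lem:qg} gives~\eqref{eq:qg}.

Let $\Psi(a)=(F_s(a^\circ+a)-F_s(a^\circ))/\tau$ and $\nu\propto e^{-\Psi}$.
Convexity gives $\Psi(a/2)\le\Psi(a)/2$, and so
\[
\int e^{\Psi/2}d\nu=\frac{\int e^{-\Psi(a)/2}da}{\int e^{-\Psi(a)}da}\le2^3\,.
\]
By Jensen's inequality and~\eqref{eq:qg}, $\int e^{|a|^2/(576\tau)}d\nu\le2$.
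So $\nu$ satisfies $\mathrm{LSI}(c_0/(576\tau))$ by (F4).
By~\eqref{eq:moll} and (F5), for small $\tau$ the measure $\Phi[\pi_t](\cdot|s)\propto e^{-F_s^\tau/\tau}$ satisfies $\mathrm{LSI}(k_0/\tau)$ with $k_0=\min(1,c_0/1152)$.
It is also $\frac1{T\tau}$-log-concave, and $\frac1{T\tau}\ge\alpha/T$.
\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $\gamma\in[0,1)$, let $\alpha,\tau,t_*>0$ and let $\lambda\in[0,\alpha]$.
Then there are a regular MDP and $\pi_0\in\Pi_\mu$ for which Assumption~\ref{ass} holds with these $\alpha$ and $\lambda$, and
\[
\|D_t\|\ge\tfrac13e^{-C\tau(\lambda+\alpha\sqrt{1-\gamma})t}\,\|D_0\|>0\qquad\text{for all }t\in[0,t_*]\,.
\]
The MDP has action space $\R^3$, smooth data, a Gaussian reference measure and at most $C(1+\alpha\tau t_*/\sqrt{1-\gamma})$ states.
\end{theorem}

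\begin{proof}
Define $T$ by $1/T=\lambda/\alpha+\sqrt{1-\gamma}$, and suppose first that $T\ge T_0$.
Then $1-\gamma\le T^{-2}$.
Apply Proposition~\ref{prop:chain} with $\alpha\tau t_*/k_0$ in place of $t_*$, and then Proposition~\ref{prop:approx} with $\varepsilon$ small.
We obtain an MDP with $2N+3$ states and some parameters $(\tau',\alpha',\lambda')$, where $\alpha'\tau'=k_0$ and $\lambda'/\alpha'=1/T\ge\lambda/\alpha$. It satisfies
\[
\|D_t\|\ge\tfrac13\exp\Big(-\frac{10^4}{k_0}\,\frac{\alpha'\tau't}T\Big)\|D_0\|>0\qquad\text{whenever }\alpha'\tau't\le\alpha\tau t_*\,.
\]
Multiplying the cost and the temperature by a constant multiplies the values and the speed of the flow by that constant, and leaves the proximal policies unchanged.
Dilating the actions by a factor divides $\alpha'$, $\lambda'$ and the speed of the flow by its square.
Both operations preserve $\lambda'/\alpha'$, and they preserve $\|D_t\|/\|D_0\|$ as a function of $\alpha'\tau't$.
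Together they turn $(\tau',\alpha')$ into $(\tau,\alpha)$, which proves the claim.

If $T<T_0$, take one state, $c=0$, $\mu=\mathcal N(0,\Id/\alpha)$ and $\frac{d\pi_0}{d\mu}=1+\frac12\sin(\sqrt\alpha\,a_1)$.
Then $\Phi[\pi_t]=\mu$, so Assumption~\ref{ass} holds, and $D_t$ is proportional to $\KL(\pi_t|\mu)$.
We have $\KL(\pi_0|\mu)\le\chi^2(\pi_0|\mu)\le\frac18$.
Under $\pi_t$ the mean of $\sqrt\alpha\,a_1$ is $\frac12e^{-1/2-\alpha\tau t}$, so (F1) gives $\KL(\pi_t|\mu)\ge\frac18e^{-1-2\alpha\tau t}$.
As $\alpha\le T_0(\lambda+\alpha\sqrt{1-\gamma})$, the claim holds with $C\ge2T_0$.
\end{proof}

The example depends on $t_*$, as it must: on a fixed MDP the local rate of~\cite{zgl} eventually takes over.

We can now compare with~\cite[Theorem 3.4]{sz}.
For a distribution $\rho$ on $S$, let $d_\rho^*=(1-\gamma)\sum_{n\ge0}\gamma^n\rho P_*^n$, and let $\underline\kappa$ and $\bar\kappa$ be the minimum and maximum of $\rho/d_\rho^*$.
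That theorem is stated as
\begin{equation}\label{eq:sz}
\sum_sD_t(s)\rho(s)\le\bar\kappa\,e^{-2\underline\kappa\alpha\tau t}\sum_sD_0(s)d_\rho^*(s)\,.
\end{equation}
A factor $1-\gamma$ is dropped in its proof when the entropy sandwich is applied, so the argument yields the exponent $2\underline\kappa(1-\gamma)\alpha\tau$.
This does not affect linear convergence.
However, $\underline\kappa$ alone cannot account for the horizon.

\begin{corollary}
For every $\gamma$ sufficiently close to $1$ there are a regular MDP, a flow satisfying Assumption~\ref{ass}, and $\rho$ with $\underline\kappa\ge\frac12$, for which~\eqref{eq:sz} fails.
\end{corollary}

\begin{proof}
Let $\rho_0$ be uniform on $S$ and $\rho=(1-\sqrt\gamma)\sum_{n\ge0}\gamma^{n/2}\rho_0P_*^n$.
Then $\rho P_*\le\gamma^{-1/2}\rho$, so $(1-\gamma)\rho\le d_\rho^*\le2\rho$. Also $\rho\ge(1-\gamma)/(2|S|)$.
Hence~\eqref{eq:sz} would imply
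\[
\|D_t\|\le2|S|(1-\gamma)^{-2}e^{-\alpha\tau t}\|D_0\|\,.
\]
Apply Theorem~\ref{thm:lower} with $\lambda=0$ and $C\sqrt{1-\gamma}\le\frac12$.
Since $|S|$ grows only linearly in $t_*$, this inequality fails at $t=t_*$ for large $t_*$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, the best convergence exponent of WPO that holds uniformly over MDPs is $\tau(\lambda+\alpha\sqrt{1-\gamma})$, up to absolute constants.
For $\lambda=0$ the prefactors of the upper and lower bounds are absolute constants too.
Our examples use three action dimensions and costs that are large compared with $\tau$.
We do not know whether the rate improves in dimensions one and two, or under a bound on $c/\tau$.

\appendix

\section{Well-posedness and energy dissipation}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Fix a bounded time interval and $R>\max(\|V^{\pi_0}\|,\|V^*\|)$.
For a measurable path $v$ in $[-R,R]^S$, let $\pi_t^v$ be the laws given by~\eqref{eq:sde} with $c+\gamma Pv_t$ in place of $Q^{\pi_t}$.
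The drifts for two paths $v$ and $v'$ differ by at most $C\|v_t-v_t'\|$.
Each differs by a bounded amount from $-\tau\nabla U$, for which $\mu$ is invariant.
Since $\frac{d\pi_0}{d\mu}$ is bounded, Girsanov's theorem gives
\[
\chi^2(\pi_t^v|\pi_t^{v'})\le C\int_0^t\|v-v'\|^2\,,\qquad\chi^2(\pi_t^v|\mu)\le C\,.
\]
As $x\ln^2x\le1+x^2$, the second estimate bounds $\ln\frac{d\pi_t^v}{d\mu}$ in $L^2(\pi_t^v)$.
We now use the identity
\[
\KL(m|\mu)-\KL(m'|\mu)=\KL(m|m')+\int\ln\frac{dm'}{d\mu}\,d(m-m')\,,
\]
together with $\KL\le\chi^2$ and the Cauchy--Schwarz inequality. Since $c$ and $P$ are bounded, we obtain
\[
\|V^{\pi_t^v}-V^{\pi_t^{v'}}\|^2\le C\int_0^t\|v-v'\|^2\,.
\]
By Picard iteration there is a unique path $v$ such that $v_t$ is the truncation of $V^{\pi_t^v}$ to $[-R,R]^S$.
Write $\pi_t=\pi_t^v$ and $F_t=c+\gamma Pv_t+\tau U$.

The drift $-\nabla F_t$ has linear growth, and $\pi_0$ has finite entropy and second moment.
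Under these conditions the Fisher information of $\pi_t$ is integrable in time~\cite[Section 7.4]{bkrs}.
So $\pi_t$ solves a continuity equation with the square-integrable velocity $-\nabla F_t-\tau\nabla\ln\pi_t$.
By the chain rule for the entropy along such curves~\cite[Sections 10.1, 10.4]{ags}, $H_t=\int\pi_t\ln\pi_t\,da$ is absolutely continuous, and
\begin{equation}\label{eq:entropy}
\dot H_t=-\int\nabla\ln\pi_t\cdot(\nabla F_t+\tau\nabla\ln\pi_t)\,d\pi_t\le\int\operatorname{tr}\nabla^2F_t\,d\pi_t\,.
\end{equation}
The integrals of $c$, $P$ and $U$ against $\pi_t$ are also absolutely continuous, and hence so is $V^{\pi_t}$.

Until $\|V^{\pi_t}\|$ reaches $R$ we have $v_t=V^{\pi_t}=\int F_t\,d\pi_t+\tau H_t$.
Differentiating gives $\dot v_t=\gamma P_{\pi_t}\dot v_t-G_t$, which is the identity in~\eqref{eq:diss}.
The inequality there follows from $(\Id-\gamma P_{\pi_t})^{-1}=\sum_{n\ge0}\gamma^nP_{\pi_t}^n$.
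Thus $V^*\le V^{\pi_t}\le V^{\pi_0}$, so the level $R$ is never reached and $\pi_t$ solves the flow.
Any solution is a fixed point of the truncated problem for $R$ large enough, which gives uniqueness.
\end{proof}

\end{document}
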